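\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Eh}{\mathcal{E}_h}
\newcommand{\Rm}{\mathcal{R}^m}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\DG}[1]{\|#1\|_{\mathrm{DG}}}
\newcommand{\oL}{\overline{\Lambda}}
\DeclareMathOperator{\diam}{diam}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[A short proof for the preconditioned RDA method]{A Short Proof of
the Condition Number Estimate for the Preconditioned Reconstructed
Discontinuous Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li, Liu and Yang proved that the piecewise constant space provides an optimal preconditioner for the symmetric and nonsymmetric interior penalty methods on a stable high-order reconstructed space. We give a short, self-contained proof of their estimate in the same setting: a constant coefficient elliptic problem, a quasi-uniform mesh of a convex polytope, unisolvent element patches and, in the symmetric case, a large enough penalty. The condition number is measured in the norm of the preconditioner. The proof estimates only the correction that the reconstruction adds to a piecewise constant function. This correction vanishes at the barycenters and is locally an orthogonal projection, and the triangle inequality turns these two facts into the required norm equivalence. A separate argument shows that, on simplicial meshes, the constant in the estimate can be chosen independently of the patch size.

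\noindent\textbf{keywords}: reconstructed discontinuous approximation; interior penalty method; low-order preconditioning; norm equivalence.
\end{abstract}

\maketitle

\section{Introduction}

Discontinuous Galerkin (DG) methods for elliptic problems \cite{ABCM} lead to linear systems that are large and ill-conditioned. The reconstructed discontinuous approximation of Li, Ming, Sun and Yang \cite{LMSY} reduces their size. It stores one value on each element and recovers a polynomial of degree $m$ by fitting the values on a surrounding patch.

Li, Liu and Yang \cite{LLY} addressed the conditioning. They constrained the fit to be exact at the barycenter of the element, and preconditioned the interior penalty matrix $A_{m,\theta}$ by the jump matrix $A_0$ of the piecewise constant space. For quasi-uniform meshes, unisolvent patches and the usual penalty parameters, their main result \cite[Theorem 3]{LLY} is
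\begin{equation}\label{eq_goal}
  \kappa(A_0^{-1}A_{m,\theta})\le C\oL_m^2,\qquad \theta=\pm1,
\end{equation}
where $\oL_m$ is a stability constant of the fit and $C$ does not depend on the mesh size. The core of the proof is that a piecewise constant function $v$ and its reconstruction $\Rm v$ have equivalent energy norms. This is derived there from an $L^\infty$ stability lemma, from four face estimates (interior and boundary faces, in each direction), and from a bound for the oscillation of $v$ along a chain of elements inside each patch. The nonsymmetric scheme is then treated by splitting its matrix. The preconditioner has since been extended to the biharmonic equation \cite{LLYb}, the Helmholtz equation \cite{Zhao}, interface problems \cite{LLYZ} and Darcy flow \cite{Cui}.

In this paper, we obtain \eqref{eq_goal} from the single estimate
\[
  \DG{\Rm v-v}\le C\|\nabla_h\Rm v\|\le C\Lambda_m\DG{v},
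\]
where $\Lambda_m\le\oL_m$. It says that the distance between $v$ and $\Rm v$ is controlled by the norm of either one, so the two norms are equivalent. The jumps of $\Rm v$ are never compared with those of $v$ face by face. The $L^\infty$ stability lemma and the connectivity of the patches through faces are not needed, and the two schemes are treated together. The only analytic tool is the equivalence of norms on a space of polynomials.

The ingredients have precedents. The contraction \eqref{eq_proj} occurs as a step in the proof of \cite[Lemma 3]{LLY}; we use it directly instead of passing to the maximum norm of the data. The low-order function is viewed as an interpolant of its reconstruction in \cite{LLYb}, and in \cite{Zhao} this view is used on each face to prove the lower norm bound. Splitting a DG function into a piecewise constant part and a local remainder is familiar from two-level methods \cite{DLVZ}. Summing jumps along segments is a finite volume technique \cite{EGH}, and counting the length and the load of paths is the comparison method of \cite{DSC}.

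Section \ref{sec_pre} fixes the notation, and Section \ref{sec_rec} defines the reconstruction and proves the norm equivalence. The proof of \eqref{eq_goal} is completed in Section \ref{sec_ell}. As in the proof in \cite{LLY}, the constant obtained there depends on the prescribed patch size. Section \ref{sec_wide} is a supplement that removes this dependence, and Section \ref{sec_con} concludes.

\section{Preliminaries}\label{sec_pre}

Let $\Th$ be a conforming mesh of $n_e$ closed simplices on a bounded convex polytopal domain $\Omega\subset\mathbb{R}^d$, $d=2,3$. We write $h$ for the largest diameter and $\rho$ for the smallest inradius of the elements, and we assume the quasi-uniformity $h\le C_\sigma\rho$. The barycenter of $K\in\Th$ is $x_K$. The set of all faces, including those on $\partial\Omega$, is $\Eh$, and $h_e:=\diam e$. The model problem is
\[
  -\nabla\cdot(A\nabla u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,
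\]
with a constant symmetric positive definite matrix $A$. We fix a degree $m\ge1$. Until the end of Section \ref{sec_ell}, the positive constants $c,C$ depend only on $d$, $m$, $C_\sigma$, $A$ and the penalty parameter $\mu$, and $\simeq$ denotes equivalence up to such constants.

Quasi-uniformity gives
\begin{equation}\label{eq_mesh}
  |K|\simeq h^d,\qquad |e|\simeq h^{d-1},\qquad h_e\simeq h.
\end{equation}
By comparing volumes, a ball of radius $rh$ with $r\ge1$ meets at most $Cr^d$ elements and faces. Let $\Pm$ be the space of polynomials of degree at most $m$. We use the inverse estimates
\begin{equation}\label{eq_inv}
  \|p\|_{L^\infty(K)}\le Ch^{-d/2}\|p\|_{L^2(K)},\qquad
  \|\nabla p\|_{L^\infty(K)}\le Ch^{-1}\|p\|_{L^\infty(K)},\qquad \forall p\in\Pm.
\end{equation}
They follow by scaling from the equivalence of norms on $\Pm$, because $K$ lies between two concentric balls of radii $h/C_\sigma$ and $h$.

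On a face shared by $K^+$ and $K^-$, with outward unit normals $n^\pm$, the jump and the average are $\jump{w}:=w^+n^++w^-n^-$ and $\{\tau\}:=(\tau^++\tau^-)/2$. On a boundary face they are $wn$ and $\tau$. With $\nabla_h$ the elementwise gradient and $\|\cdot\|$ the norm of $L^2(\Omega)$, we set
\[
  |w|_J^2:=\sum_{e\in\Eh}h_e^{-1}\|\jump{w}\|_{L^2(e)}^2,\qquad
  \DG{w}^2:=\|\nabla_hw\|^2+|w|_J^2.
\]
Since the boundary faces are included, $\DG{\cdot}$ is a norm on piecewise polynomials. Let $U_h^0$ be the space of piecewise constant functions. For $v\in U_h^0$, we denote by $v_K$ its value on $K$ and by $\jump{v}_e$ its jump on $e$. By \eqref{eq_mesh},
\begin{equation}\label{eq_pc}
  \DG{v}^2=|v|_J^2\simeq h^{d-2}\sum_{e\in\Eh}|\jump{v}_e|^2,\qquad\forall v\in U_h^0.
\end{equation}

\section{The Reconstructed Space and the Norm Equivalence}\label{sec_rec}

We recall the two steps of the construction in \cite{LLY}.

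Step 1. Fix a threshold $\#S\le n_e$. Let $S_0(K):=\{K\}$, and let $S_t(K)$ consist of all elements that touch an element of $S_{t-1}(K)$. The patch is $S(K):=S_{t_K}(K)$, where $t_K$ is the first $t$ with $\#S_t(K)\ge\#S$. We identify a set of elements with its union. Put $L:=1+\max_Kt_K$. Every layer up to $t_K$ adds an element, so $L\le\#S$, and
\begin{equation}\label{eq_width}
  |x-y|\le(t_K+1)h\le Lh,\qquad\forall x\in K,\ y\in S(K).
\end{equation}
A constant written $C_L$ may depend, in addition, on an upper bound for $L$, such as $\#S$.

Step 2. Let $I(K):=\{x_{K'}: K'\in S(K)\}$ and $\|w\|_{I(K)}^2:=\sum_{x\in I(K)}w(x)^2$. For $v\in U_h^0$, the reconstruction $\Rm v$ is given on $K$ by the solution of
\begin{equation}\label{eq_ls}
  \min_{p\in\Pm}\|p-v\|_{I(K)}\quad\text{subject to}\quad p(x_K)=v_K.
\end{equation}
As in \cite{LLY}, the following unisolvence is assumed throughout.

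\begin{assumption}\label{as_1}
For every $K\in\Th$, no nonzero polynomial in $\Pm$ vanishes on $I(K)$.
\end{assumption}

The stability constants are then finite:
\[
  \Lambda_m:=\max_{K\in\Th}\ \max_{0\ne p\in\Pm}
  \frac{\|p\|_{L^\infty(S(K))}}{\max_{x\in I(K)}|p(x)|},\qquad
  \oL_m:=\max_{K\in\Th}\bigl(1+\Lambda_m\sqrt{\#S(K)}\bigr).
\]
They satisfy $1\le\Lambda_m\le\oL_m$.

Write $p=v_K+q$ in \eqref{eq_ls}. The problem asks for the best approximation of $v-v_K$ from $\{q\in\Pm:q(x_K)=0\}$, which is a subspace of $\ell^2(I(K))$ by Assumption \ref{as_1}. Its unique solution $q_K$ is the orthogonal projection of $v-v_K$. Hence
\begin{equation}\label{eq_proj}
  (\Rm v-v)|_K=q_K,\qquad q_K(x_K)=0,\qquad
  \|q_K\|_{I(K)}\le\|v-v_K\|_{I(K)}.
\end{equation}
In particular, $\Rm$ is linear and injective. Its image $U_h^m:=\Rm U_h^0$ is the reconstructed space.

\begin{lemma}\label{le_key}
For every $v\in U_h^0$,
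\begin{equation}\label{eq_key}
  \DG{\Rm v-v}\le C\|\nabla_h\Rm v\|\le C_L\Lambda_m\DG{v}.
\end{equation}
\end{lemma}

\begin{proof}
On $K$, both $\Rm v$ and $\Rm v-v$ have the gradient $\nabla q_K$. Since $q_K(x_K)=0$, the mean value theorem and \eqref{eq_mesh}--\eqref{eq_inv} give
\[
  |\Rm v-v|_J^2\le Ch^{d-2}\sum_K\|q_K\|_{L^\infty(K)}^2
  \le Ch^d\sum_K\|\nabla q_K\|_{L^\infty(K)}^2\le C\|\nabla_h\Rm v\|^2.
\]
This proves the first inequality. For the second, \eqref{eq_inv} and the definition of $\Lambda_m$ give
\begin{equation}\label{eq_local}
  \|\nabla q_K\|_{L^2(K)}^2\le Ch^{d-2}\|q_K\|_{L^\infty(K)}^2
  \le C\Lambda_m^2h^{d-2}\|q_K\|_{I(K)}^2.
\end{equation}
For each $K$ and each $K'\in S(K)$, join the interiors of $K$ and $K'$ by a segment $\gamma_{KK'}$ that misses the $(d-2)$-dimensional skeleton of the mesh; almost every choice of endpoints will do. Then $|v_{K'}-v_K|$ is at most the sum of $|\jump{v}_e|$ over the faces that $\gamma_{KK'}$ crosses. Let $N_1$ be the largest number of faces crossed by one segment, and $N_2$ the largest number of segments crossing one face. By \eqref{eq_proj}, the Cauchy--Schwarz inequality and \eqref{eq_pc},
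\begin{equation}\label{eq_sum}
  \sum_K\|q_K\|_{I(K)}^2\le\sum_K\sum_{K'\in S(K)}(v_{K'}-v_K)^2
  \le N_1N_2\sum_{e\in\Eh}|\jump{v}_e|^2\le CN_1N_2h^{2-d}\DG{v}^2.
\end{equation}
The segments have length at most $Lh$, so counting faces and pairs of elements in a ball of radius $2Lh$ gives $N_1\le CL^d$ and $N_2\le CL^{2d}$. Summing \eqref{eq_local} over $K$ finishes the proof.
\end{proof}

By Lemma \ref{le_key}, $\DG{\Rm v-v}$ is at most $C\DG{\Rm v}$ and at most $C_L\Lambda_m\DG{v}$. The triangle inequality therefore yields the norm equivalence
\begin{equation}\label{eq_equiv}
  c\DG{v}\le\DG{\Rm v}\le C_L\Lambda_m\DG{v},\qquad\forall v\in U_h^0.
\end{equation}

\section{Preconditioning the Elliptic Problem}\label{sec_ell}

The symmetric ($\theta=-1$) and the nonsymmetric ($\theta=1$) interior penalty methods use the form
\[
  a_{h,\theta}(u,w):=\int_\Omega A\nabla_hu\cdot\nabla_hw\,\mathrm{d}x-b(u,w)+\theta\,b(w,u)+\mu\,a_h^0(u,w)
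\]
on $U_h^m\times U_h^m$, where
\[
  b(u,w):=\sum_{e\in\Eh}\int_e\{A\nabla_hu\}\cdot\jump{w}\,\mathrm{d}s,\qquad
  a_h^0(u,w):=\sum_{e\in\Eh}h_e^{-1}\int_e\jump{u}\cdot\jump{w}\,\mathrm{d}s.
\]
The next lemma is standard \cite{ABCM}, and its proof is included for completeness.

\begin{lemma}\label{le_ip}
There is $\mu_0=\mu_0(d,m,C_\sigma,A)$ such that, if $\theta=-1$ and $\mu>\mu_0$, or if $\theta=1$ and $\mu>0$, then
\[
  |a_{h,\theta}(u,w)|\le C\DG{u}\DG{w},\qquad a_{h,\theta}(w,w)\ge c\DG{w}^2,\qquad\forall u,w\in U_h^m.
\]
\end{lemma}

\begin{proof}
By \eqref{eq_mesh}--\eqref{eq_inv}, $\sum_eh_e\|\{A\nabla_hu\}\|_{L^2(e)}^2\le C_b^2\|\nabla_hu\|^2$ with $C_b=C_b(d,m,C_\sigma,A)$. Thus $|b(u,w)|\le C_b\|\nabla_hu\|\,|w|_J$, which gives the first bound. If $\alpha$ is the least eigenvalue of $A$, then
\[
  a_{h,\theta}(w,w)\ge\alpha\|\nabla_hw\|^2-(1-\theta)C_b\|\nabla_hw\|\,|w|_J+\mu|w|_J^2.
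\]
With $\mu_0:=C_b^2/\alpha$, this quadratic form in $\|\nabla_hw\|$ and $|w|_J$ is positive definite in both cases.
\end{proof}

We identify $v\in U_h^0$ with the vector $(v_K)\in\mathbb{R}^{n_e}$. The matrices of \cite{LLY} are defined by
\[
  v^TA_{m,\theta}w=a_{h,\theta}(\Rm v,\Rm w),\qquad v^TA_0w=a_h^0(v,w).
\]
The inner product $(v,w)_{A_0}:=v^TA_0w$ has the norm $\|v\|_{A_0}=\DG{v}$. The condition number of $T:=A_0^{-1}A_{m,\theta}$ is taken in this norm:
\[
  \kappa(T):=\|T\|_{A_0}\|T^{-1}\|_{A_0}.
\]
Equivalently, it is the Euclidean condition number of $A_0^{-1/2}A_{m,\theta}A_0^{-1/2}$. It equals $\lambda_{\max}(T)/\lambda_{\min}(T)$ for $\theta=-1$, and it bounds $\max|\lambda(T)|/\min|\lambda(T)|$ for $\theta=1$. It thus covers both the spectral and the $A_0$-norm quantities that are estimated in \cite{LLY}.

\begin{theorem}\label{th_main}
Let $\Omega$, $\Th$ and $A$ be as in Section \ref{sec_pre}, let Assumption \ref{as_1} hold, and let $\mu$ be as in Lemma \ref{le_ip}. Then, for $\theta=\pm1$,
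\begin{equation}\label{eq_fov}
  (v,Tv)_{A_0}\ge c\|v\|_{A_0}^2,\qquad
  \|Tv\|_{A_0}\le C_L\Lambda_m^2\|v\|_{A_0},\qquad\forall v\in\mathbb{R}^{n_e},
\end{equation}
and
\[
  \kappa(A_0^{-1}A_{m,\theta})\le C_L\Lambda_m^2\le C_L\oL_m^2.
\]
The constants are independent of $h$.
\end{theorem}

\begin{proof}
We have $(w,Tv)_{A_0}=a_{h,\theta}(\Rm w,\Rm v)$. Lemma \ref{le_ip} and \eqref{eq_equiv} give the first inequality in \eqref{eq_fov}, together with $|(w,Tv)_{A_0}|\le C_L\Lambda_m^2\|w\|_{A_0}\|v\|_{A_0}$. Taking $w=Tv$ gives the second inequality. The first implies $\|Tv\|_{A_0}\ge c\|v\|_{A_0}$, so that $\|T^{-1}\|_{A_0}\le1/c$.
\end{proof}

This proves \eqref{eq_goal}. The inequalities \eqref{eq_fov} are also the two estimates from which the convergence rate of GMRES is deduced in \cite{LLY}, so they need no separate derivation.

\begin{remark}
The proof applies to polygonal and polyhedral meshes with $h\le C_\sigma\rho$, provided that \eqref{eq_mesh} holds, the number of faces per element is bounded, and each barycenter is interior to its element. For a nonconvex $K$, one applies the mean value theorem in the ball of radius $h$ used to justify \eqref{eq_inv}. The left-hand sides of \eqref{eq_inv} may be taken over that ball.
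\end{remark}

\section{Dependence on the Patch Size}\label{sec_wide}

In \cite{LLY}, the threshold $\#S$ enters through $\oL_m$, and also enters the generic constant through the length of the chains and the overlap of the patches. Theorem \ref{th_main} replaces $\oL_m$ by $\Lambda_m$. We now remove the threshold from the constant as well. In this section the mesh is simplicial, and $c,C$ may also depend on $\Omega$, but not on $\#S$.

\begin{theorem}\label{th_wide}
Under the hypotheses of Theorem \ref{th_main},
\[
  \kappa(A_0^{-1}A_{m,\theta})\le C\Lambda_m^2,\qquad\theta=\pm1,
\]
where $C$ depends only on $\Omega,m,C_\sigma,A$ and $\mu$. Moreover, there is $N_0=N_0(\Omega,m,C_\sigma)$ such that $\kappa(A_0^{-1}A_{m,\theta})\le C$ whenever $N_0\le\#S\le n_e$.
\end{theorem}

\begin{proof}
We find $L_0=L_0(\Omega,m,C_\sigma)$ such that, for $L\ge L_0$,
\begin{equation}\label{eq_wide}
  N_1N_2\le CL^{d+2},\qquad
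  \|\nabla q\|_{L^2(K)}^2\le CL^{-d-2}h^{d-2}\|q\|_{I(K)}^2,\quad\forall q\in\Pm,\ K\in\Th.
\end{equation}
Using \eqref{eq_wide} in place of \eqref{eq_local}, we get $\|\nabla_h\Rm v\|\le C\DG{v}$ from \eqref{eq_sum}, and hence $\kappa(T)\le C$ as before. For $L<L_0$, Theorem \ref{th_main} applies with the constant $C_{L_0}$. Since $\Lambda_m\ge1$ and $\#S\le\#S(K)\le CL^d$, both assertions follow.

\emph{Step 1: counting the segments.} The $h$-neighbourhood of a segment of length at most $Lh$ has volume at most $CLh^d$, so $N_1\le CL$. Next, fix a face $e$ and a point $z\in e$. Suppose that $\gamma_{KK'}$ crosses $e$, and let $(x,y)\in K\times K'$. Then $\xi:=y-x$ satisfies $|\xi|\le Lh$, and the segment $[x,y]$ passes within $2h$ of $z$. For a given $\xi$, the point $x$ therefore lies within $2h$ of $[z-\xi,z]$, in a set of volume at most $CLh^d$. All such products $K\times K'$ thus lie in one set of measure at most $C(Lh)^dLh^d$. They have disjoint interiors and measure at least $ch^{2d}$, so $N_2\le CL^{d+1}$.

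\emph{Step 2: a large ball in each patch.} Fix $K$. Let $\phi$ be the continuous piecewise linear function whose value at a vertex is the least $t$ for which $S_t(K)$ contains that vertex. It vanishes on $K$ and varies by at most $1$ on each element, so $|\nabla\phi|\le1/(2\rho)$. By convexity, $\phi(x)\le|x-x_K|/(2\rho)$ in $\Omega$. If $\phi(x)<t$, an element containing $x$ has a vertex in $S_{t-1}(K)$ and hence belongs to $S_t(K)$. Consequently,
\[
  \{x\in\Omega:|x-x_K|\le t\rho\}\subset S_t(K),\qquad t=0,1,2,\dots
\]
Let $s_K:=t_K-1$, which is nonnegative by Assumption \ref{as_1}. The set $S_{s_K}(K)$ has fewer than $\#S\le n_e$ elements and does not cover $\Omega$, so $s_K\rho\le\diam\Omega$. Shrinking $\Omega$ towards $x_K$ by the factor $s_K\rho/\diam\Omega$ shows that $S_{s_K}(K)$ contains a ball of radius $cs_Kh$. Comparing volumes and using \eqref{eq_width}, we obtain
\[
  c\,s_{K'}^d\le\#S\le\#S(K)\le C(s_K+2)^d,\qquad\forall K,K'\in\Th.
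\]
As $\max_{K'}s_{K'}=L-2$, we have $s_K\ge cL$ for every $K$ once $L_0$ is large enough. Thus $S(K)$ contains a ball $B$ of radius $cLh$. By \eqref{eq_width}, it lies in the concentric ball $\widehat B$ of radius $2Lh$.

\emph{Step 3: the local estimate.} We use the norming set argument (see \cite[Chapter 3]{Wendland}), a version of which bounds $\Lambda_m$ in \cite{LMSY}. For $q\in\Pm$, put $G:=h\|\nabla q\|_{L^\infty(\widehat B)}$. On each $K'\in S(K)$ we have $|q|\le|q(x_{K'})|+G$, and these elements cover $B$. Together with the equivalence of norms on $\Pm$, scaled to $B$, this gives
\[
  LG\le C|B|^{-1/2}\|q\|_{L^2(B)}\le CL^{-d/2}\|q\|_{I(K)}+CG.
\]
For $L_0$ large enough, the last term is absorbed on the left, and $G\le CL^{-1-d/2}\|q\|_{I(K)}$. Since $\|\nabla q\|_{L^2(K)}^2\le h^{d-2}G^2$, the estimate \eqref{eq_wide} follows.
\end{proof}

\section{Conclusions}\label{sec_con}

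The condition number estimate of \cite{LLY} follows from two properties of the correction $\Rm v-v$. It vanishes at the barycenters, which gives the lower norm bound, and it is a local orthogonal projection of differences of $v$, which gives the upper one. On quasi-uniform simplicial meshes of a convex polytope, a finer count in the same argument shows that the constant does not deteriorate as the patches grow. The dependence on the degree $m$ is not addressed here.

\end{document}
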